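# A short proof of the bi-excessive characterization for discrete time two-parameter optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reprove Tanaka's theorem that, for a reward process with an integrable lower bound, the optimal value of a stopped bi-Markov process is the smallest bi-excessive majorant of the reward, solves the Bellman equation and is the limit of the successive approximations. The proof uses no martingale theory. It also shows that infinite stopping times do not raise the value, provided that they earn the upper limit of the reward along the chosen path. If they earn the upper limit over the whole plane, this last assertion is false, and we give a counterexample.

Keywords : Bellman equation * bi-excessive function * bi-Markov process * Fatou inequality * tactic

## 1 Introduction

Give $\mathbf T=\mathbf N^2$ the coordinatewise order, and put $e_1=(1,0)$, $e_2=(0,1)$. Let $X^1,X^2$ be independent time homogeneous Markov chains on arbitrary measurable spaces $E^1,E^2$. The associated bi-Markov process is
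$$X(z)=(X^1(s),X^2(t)),\qquad z=(s,t)\in\mathbf T .$$
We write $P_p$ and $\mathbb E_p$ for probability and expectation when $X(0)=p\in E=E^1\times E^2$. The completed product filtration is $\{\mathcal F_z\}$, and $T^if(p)=\mathbb E_p[f(X(e_i))]$.

The class $\mathbf L(A^-)$ consists of the measurable $f:E\to(-\infty,+\infty]$ such that
$$\mathbb E_p\big[\sup_z f^-(X(z))\big]<\infty,\qquad p\in E .$$
It contains every measurable majorant of each of its members. For $f\in\mathbf L(A^-)$ we have
$$\mathbb E_p[f(X(z+e_i));A]=\mathbb E_p[T^if(X(z));A],\qquad A\in\mathcal F_z. \tag{1}$$
Indeed, for bounded $f$ and a rectangle $A$ this is the Markov property of $X^i$ together with independence. The monotone class theorem, and monotone convergence applied to $f^\pm$, give the general case.

A *stopping point* is a random $\nu\in\mathbf T$ with $\{\nu\le z\}\in\mathcal F_z$ for all $z$. Its $\sigma$-field $\mathcal F_\nu$ consists of the events $A$ with $A\cap\{\nu=z\}\in\mathcal F_z$ for all $z$. A *strategy* is a sequence of stopping points $\sigma_t$ such that $\sigma_0=0$, $\sigma_{t+1}-\sigma_t\in\{e_1,e_2\}$ and $\sigma_{t+1}$ is $\mathcal F_{\sigma_t}$-measurable. We abbreviate
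$$Y_t=X(\sigma_t),\qquad \mathcal G_t=\mathcal F_{\sigma_t},$$
so that $\{Y_t\}$ is adapted to the filtration $\{\mathcal G_t\}$. A *tactic* is a strategy together with a $\{\mathcal G_t\}$-stopping time $\tau\le\infty$. The tactics form the set $\bar\Sigma$, and those with $P_p(\tau<\infty)=1$ for every $p$ form $\Sigma$.

For a reward $g\in\mathbf L(A^-)$, the optimal value functions are
$$S(p)=\sup_{\Sigma}\mathbb E_p[g(Y_\tau)],\qquad \bar S(p)=\sup_{\bar\Sigma}\mathbb E_p[g(Y_\tau)],$$
where a tactic that never stops earns
$$g(Y_\infty)=\limsup_{t\to\infty}g(Y_t). \tag{2}$$

Stopping problems of this kind were developed by Krengel and Sucheston [5] and by Mandelbaum and Vanderbei [6]. Their Bellman equation is
$$f=\max\{g,T^1f,T^2f\}. \tag{3}$$
The main theorem of Tanaka [9, Theorem 2.1] identifies $S$ with the smallest bi-excessive majorant of $g$ and shows that it solves (3). His proof is modelled on the one-parameter theory of Shiryayev [7]. It quotes the construction of the majorant from [6] and takes the finite horizon theory as known. It also needs optional sampling at possibly infinite times, which rests on the supermartingale convergence theorem.

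Our purpose is to prove this theorem from (1) and elementary measure theory. The usual argument bounds the reward of a tactic by following the majorant along the path up to time infinity. We instead approximate the reward itself by its values at bounded times. One finite induction then gives both the upper and the lower bound, and neither supermartingale convergence nor optional sampling is needed.

Both tools are classical, and both are proved in full below. Lemma 2.1 is backward induction, as in [7, Chapter 2]. Lemma 2.2 is a form of one half of Sudderth's Fatou equation [8] (see also Chacon [2]), and we prove it by the approximation argument of Austin, Edgar and Ionescu Tulcea [1]. Evaluating an unending play through its stopped versions is an idea of Dubins and Savage [3]. The iteration that constructs the majorant is that of [6]. What we add is the arrangement of the proof, and Section 3.

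One assertion of the theorem depends on the convention (2). In [9] the reward at infinity is introduced as $\limsup_{z\to\infty}g(X(z))$, whereas the proof of [9, Lemma 2.6] evaluates functions at infinity along the strategy, as (2) does. If the upper limit is really taken over the plane, the assertion $S=\bar S$ is false (Example 3.1). We therefore prove it under (2). The other three assertions do not involve the reward at infinity and are proved exactly as stated in [9].

## 2 Successive approximations and optimal value functions

This section contains the whole proof. We fix $g\in\mathbf L(A^-)$.

**Definition 2.1** *A measurable $f:E\to(-\infty,+\infty]$ is bi-excessive if $T^1f$ and $T^2f$ are defined everywhere and do not exceed $f$.*

Put
$$Qf=\max\{f,T^1f,T^2f\},\qquad v_n=Q^ng .$$
The $v_n$ are measurable and increase with $n$. Unwinding the definition shows that $v_{n+1}$ is the maximum of $g$ and of the functions $T^iv_k$ with $i=1,2$ and $k\le n$. These increase with $k$, so
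$$v_{n+1}=\max\{g,T^1v_n,T^2v_n\}. \tag{4}$$
All integrands below have integrable negative parts and no expectations are subtracted, so the value $+\infty$ needs no separate treatment.

**Lemma 2.1** *The maximum of $\mathbb E_p[g(Y_\tau)]$ over the tactics with $\tau\le n$ is attained and equals $v_n(p)$.*

Proof. Given such a tactic, put
$$a_t=\mathbb E_p[g(Y_\tau);\tau<t]+\mathbb E_p[v_{n-t}(Y_t);\tau\ge t],\qquad 0\le t\le n .$$
Then $a_0=v_n(p)$ and $a_n=\mathbb E_p[g(Y_\tau)]$. For $t<n$, split $\{\tau\ge t\}$ into $\{\tau=t\}$ and the two events $A_i=\{\tau>t,\ \sigma_{t+1}=\sigma_t+e_i\}\in\mathcal G_t$. Applying (1) on $A_i\cap\{\sigma_t=z\}\in\mathcal F_z$ and summing over $z$, we get
$$a_{t+1}=\mathbb E_p[g(Y_\tau);\tau<t]+\mathbb E_p[g(Y_t);\tau=t]+\sum_{i=1}^2\mathbb E_p[T^iv_{n-t-1}(Y_t);A_i].$$
Thus $a_{t+1}$ arises from $a_t$ when $v_{n-t}(Y_t)$ is replaced by one of the three terms of which, by (4), it is the maximum. Hence $a_n\le a_0$, with equality if the tactic always selects a largest term.

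The following tactic does so. At time $t<n$, move in the first direction $i$ that maximizes $T^iv_{n-t-1}(Y_t)$, and from time $n$ on use $e_1$. Each direction is a measurable function of $Y_t$, so this defines a strategy. Let $\tau$ be the first $t$ with $v_{n-t}(Y_t)=g(Y_t)$. Since $v_0=g$, we have $\tau\le n$. □

**Lemma 2.2** *Let $\{Z_t\}$ be a $(-\infty,+\infty]$-valued sequence adapted to a filtration $\{\mathcal G_t\}$ and bounded below by an integrable random variable. Then*
$$\mathbb E[\limsup_t Z_t]\le\sup\{\mathbb E[Z_\eta]:\ \eta\text{ a bounded stopping time}\}.$$

Proof. Put $R=\limsup_tZ_t$ and fix $k\ge1$. The variable $R\wedge k$ is a.s. finite and measurable for $\sigma(\bigcup_t\mathcal G_t)$. Every event of this $\sigma$-field can be approximated in probability by events of the algebra $\bigcup_t\mathcal G_t$. So there are an integer $m$ and a simple $\mathcal G_m$-measurable $U$ for which the event
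$$B=\{|U-(R\wedge k)|<1/k\}$$
has probability greater than $1-2^{-k}$. Define the stopping time
$$\nu=\inf\{t\ge m: Z_t>U-1/k\}.$$
On $B$ we have $U-1/k<R$, and therefore $\nu<\infty$ and $Z_\nu>(R\wedge k)-2/k$. Hence for $\eta_k=\nu\wedge n$ with $n$ large enough,
$$P\big(Z_{\eta_k}>(R\wedge k)-2/k\big)>1-2^{-k}.$$
By the Borel–Cantelli lemma, $\liminf_kZ_{\eta_k}\ge R$ a.s. Fatou's lemma gives $\mathbb E[R]\le\liminf_k\mathbb E[Z_{\eta_k}]$. □

**THEOREM 2.1** (Tanaka [9]) *For every $g\in\mathbf L(A^-)$ the following hold.*

(i) *$S$ is the smallest bi-excessive function that majorizes $g$.*

(ii) *$S=\bar S$, the reward at infinity being given by* (2).

(iii) $S=\max\{g,T^1S,T^2S\}$.

(iv) *$S=\lim_{n\to\infty}Q^ng=\lim_{b\to\infty}\lim_{n\to\infty}Q^ng^b$, where $g^b=\min\{g,b\}$.*

Proof. Let $V=\lim_nv_n$. Lemma 2.1 gives $V\le S\le\bar S$.

Conversely, fix $p$ and any tactic. Its reward is $\limsup_tZ_t$, where
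$$Z_t=g(Y_{t\wedge\tau})\ge-\sup_zg^-(X(z)).$$
If $\eta$ is a bounded stopping time, Lemma 2.1 applied to $\eta\wedge\tau$ gives $\mathbb E_p[Z_\eta]\le V(p)$. By Lemma 2.2 the expected reward is at most $V(p)$. Thus
$$V=S=\bar S,$$
which is (ii) and the first equality of (iv).

Monotone convergence in (4) now gives (iii), so $S$ is a bi-excessive majorant of $g$. If $h$ is another one, then $Q^ng\le Q^nh=h$ for all $n$, and so $S\le h$. This is (i).

Finally, $Q^ng^b\uparrow Q^ng$ as $b\uparrow\infty$, by induction on $n$ and monotone convergence. The two limits in (iv) are suprema and may therefore be interchanged. □

## 3 The reward at infinity

We now show why (ii) needs the convention (2). Let $\hat S$ be the value over $\bar\Sigma$ when a tactic that never stops earns
$$\xi=\limsup_{z\to\infty}g(X(z)).$$
Here $z=(s,t)\to\infty$ may mean $s+t\to\infty$, as in the one-point compactification of $\mathbf T$, or $\min\{s,t\}\to\infty$, as for a directed set. The example covers both readings.

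**Example 3.1** *There are a bi-Markov process, a reward $g$ with values in $\{0,1\}$ and a state $p$ such that $S(p)\le1/2$ and $\hat S(p)=1$.*

Proof. Let $E^1=E^2=\mathbf N\times[0,1)$. Each chain moves from $(m,u)$ to $(m+1,u')$, where $u'$ is a fresh uniform variable. At the state $((m,u),(n,w))$ put $k=m+n+2$. Let $g=1$ there if the fractional part of $u+w$ is less than $k^{-2}$, and let $g=0$ otherwise.

The function $h=g+1/k$ is a bi-excessive majorant of $g$, because
$$T^ih=\frac1{(k+1)^2}+\frac1{k+1}\le\frac1k\le h .$$
For $p=((0,0),(0,\tfrac12))$, Theorem 2.1 (i) gives $S(p)\le h(p)=1/2$.

Under $P_p$, the event $C_{s,t}=\{g(X(s,t))=1\}$ with $s,t\ge1$ has probability $(s+t+2)^{-2}$. It depends on two of the uniform variables, and it keeps this probability when all the uniform variables except one of these two are frozen. Two distinct events share at most one variable, so the $C_{s,t}$ are pairwise independent. Moreover
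$$\sum_{s,t\ge N}(s+t+2)^{-2}=\infty\qquad\text{for every }N .$$
If pairwise independent events have a divergent sum of probabilities, then a.s. infinitely many of them occur (Erdős and Rényi [4]). Hence a.s. every quadrant $\{s,t\ge N\}$ contains a point with reward $1$. So $\xi=1$ a.s. in either reading, and $\tau\equiv\infty$ gives $\hat S(p)=1$. □

**Remark 3.1** If $g(X(z))$ converges as $s+t\to\infty$, a.s. under every $P_p$, then $\xi$ agrees with (2) in both readings, and Theorem 2.1 gives $\hat S=S$.

In the second reading we can say exactly when the equality holds. The device of replacing $\xi$ by its expectation from the current state is taken from [9, Section 4].

**Proposition 3.1** *Let $g\in\mathbf L(A^-)$, and let $\xi$ be the upper limit as $\min\{s,t\}\to\infty$. Then $\hat S=S$ if and only if $\mathbb E_p[\xi]\le S(p)$ for every $p\in E$.*

Proof. Taking $\tau\equiv\infty$ shows that the condition is necessary. Suppose that it holds. Since $\xi$ is unchanged by a shift of the index set, the Markov property gives
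$$\mathbb E_p[\xi;A]=\mathbb E_p\big[\mathbb E_{X(z)}[\xi];A\big]\le\mathbb E_p[S(X(z));A],\qquad A\in\mathcal F_z .$$
For any tactic, take $A=\{\tau>n,\ \sigma_n=z\}$ and sum over $z$. Using $g\le S$, and then Lemma 2.1 with $S$ as the reward, we obtain
$$\mathbb E_p\big[g(Y_\tau)1_{\{\tau\le n\}}+\xi1_{\{\tau>n\}}\big]\le\mathbb E_p[S(Y_{\tau\wedge n})]\le Q^nS(p)=S(p).$$
Letting $n\to\infty$, Fatou's lemma yields $\hat S\le S$. The reverse inequality holds because $\Sigma\subset\bar\Sigma$. □
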